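# Self-Sustaining Topologies in Strategic Network Formation: From Bipartite Turán Networks to Andrásfai Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhamal and Narahari gave conditions under which myopic agents, entering one at a time, form a bipartite Turán network. In their simulations, a brief rise in link cost could send the network away from this topology even after the conditions were restored. We ask what else these conditions build. Excluding two critical link costs, we show that the only connected block patterns that any conditions sustain, at all large block sizes, are the complete graph and the Andrásfai graphs $\Gamma_k$. The Turán conditions sustain every $\Gamma_k$. Under these conditions and a uniformly random order of moves, a blow-up of $\Gamma_k$ balances itself with positive probability, and its density then tends to $k/(3k-1)$. For the pentagon $\Gamma_2$, this happens almost surely. From any other maximal triangle-free network that is not a star, every finite triangle-free graph can appear as an induced subgraph. Finally, when intermediation rents are positive, one small deviation in link cost, at any entry from the sixth onward, produces the pentagonal topology with positive probability. The edit distance from the intended network on $n$ nodes then grows as $13n^2/100+O(n\log n)$.

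## 1 Introduction

When agents choose their own links, the owner of a network can influence its topology only through costs and benefits. Dhamal and Narahari [1] showed how to set these so that a network, growing one node at a time, returns to a chosen topology after every entry. Their argument is inductive: the conditions turn a network of the desired form into a larger network of the same form. It leaves open whether the same conditions also reproduce other forms. If they do, a temporary disturbance can change the network permanently.

We need two definitions to discuss this.

**Definition 1.** A *pattern* is a finite connected graph $H$, with loops allowed and at least one edge or loop, in which no two vertices have the same neighborhood. A *blow-up* of $H$ replaces each vertex by a nonempty *class* of nodes. Two distinct nodes are linked exactly when their vertices are adjacent in $H$.

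Complete networks are the blow-ups of a single looped vertex. Complete bipartite networks are the blow-ups of a single edge.

**Definition 2.** For $k\ge1$, the *Andrásfai graph* $\Gamma_k$ has vertex set $\mathbb Z_{3k-1}$, and the neighbors of $i$ are $i+k,\dots,i+2k-1$.

Thus $\Gamma_1$ is an edge and $\Gamma_2$ is the pentagon.

## 2 Motivation

The following experiment is reported in [1, Section 7]. A bipartite Turán network is being grown. The link cost rises slightly above its permitted range during the entry of one node, and is then restored. If this happens at the sixth node or later, the network usually does not recover. At 20 nodes its edit distance from the Turán network is about 50 and still rising. The topology being formed is not identified there.

The drift could mean that the network is losing all structure, or that it is acquiring a different one. The distinction matters to the owner, since a different orderly topology might still be useful. So we ask: *which topologies reproduce themselves under the Turán conditions, and does the network settle into them?* The first part of this question can be answered for almost all conditions at once.

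## 3 Relevant Work

Pairwise stability and distance-based utilities are due to Jackson and Wolinsky [2], and the myopic dynamics to Watts [3]. Meirom, Mannor and Orda [4] study sequential arrival with heterogeneous players. The closest work is [1], whose model we use. The dense topologies it obtains are the complete and bipartite Turán networks, and its account of the drift above is experimental.

We rely on the following result of Pach [5], also proved by Brouwer [6].

**Pach's theorem.** *Let $H$ be a finite triangle-free graph in which distinct vertices have distinct neighborhoods. If every independent set of $H$ has a common neighbor, then $H$ is an Andrásfai graph.*

Łuczak, Polcyn and Reiher [7] characterize Andrásfai blow-ups, among maximal triangle-free graphs, by the absence of induced hexagons. Cherlin [8] shows that, in other finite twin-free triangle-free graphs, the existence of common neighbors implies much stronger extension properties; see also Even-Zohar and Linial [9]. The combinatorial part of our Theorem 2 follows this line of thought. It uses a hexagon configuration of the kind found in [7], and transversals of matchings as in the Albert graphs of [9].

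Shcherbakov and Volkov [10] study growth on a cycle in which a particle goes to a site with the least loaded neighborhood. In our process, a node of least degree only starts a random greedy procedure, which then decides where the entrant goes. Our analysis of it uses the exponential drift method of Hajek [11].

## 4 Contributions of this Paper

- We determine all patterns that can be sustained, for any link cost other than two critical values. Besides the two known from [1], there is exactly one infinite family, $\Gamma_2,\Gamma_3,\dots$ (Section 6.1).
- Under the Turán conditions, we prove a dichotomy for maximal triangle-free networks other than stars. Either the network keeps an Andrásfai pattern forever, or it can develop every finite triangle-free graph (Section 6.1).
- Under the same conditions, we show that every Andrásfai topology balances its classes with positive probability, and that the pentagon does so almost surely (Section 6.2).
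- For positive rents and small deviations, we show that the experiment above leads to the pentagon with positive probability. We compute the resulting edit distance (Section 7).

We know of no earlier work that connects Andrásfai graphs with strategic network formation.

## 5 The Model

### 5.1 The Utility Model

Let $b_1>b_2>\dots>0$ be the benefits at distances $1,2,\dots$, with $b_\infty=0$. Let $c$ be the link cost, $c_0$ the entry factor, and $\gamma\in[0,1)$ the rent fraction. Put $\alpha=b_1-c$. We write $d_x$ for degree, $l(x,y)$ for distance, and $N(x)$ and $N[x]$ for open and closed neighborhoods.

For connected $y,z$, let $E(y,z)$ be the set of *essential* nodes, that is, the other nodes that lie on every path from $y$ to $z$. The utility of $x$ is

$$u_x=\alpha d_x+\sum_{w:\,l(x,w)>1}\bigl(1-\gamma\mathbf 1_{E(x,w)\ne\emptyset}\bigr)b_{l(x,w)}+\sum_{\{y,z\}:\,x\in E(y,z)}\frac{2\gamma\, b_{l(y,z)}}{|E(y,z)|}.$$

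We use two consequences of this formula throughout.

**Fact 1.** If $x$ deletes the link $xy$, it gains at most $\beta-\alpha$, where $\beta$ is the net benefit it afterwards receives from $y$.

Indeed, distances and essential sets can only grow. Also, $x$ becomes essential for no new pair, since the network with $x$ removed is unchanged. In particular, if $\alpha>b_3$, then nobody deletes a link of a triangle-free network, and a new link between nodes at distance at least 3 benefits both.

**Fact 2.** Suppose the network is 2-connected and has diameter at most 3. Let $F(x)$ be the set of nodes at distance 3 from $x$. There are no rents, so adding $xy$ changes $u_x$ by

$$\alpha-b_2+(b_2-b_3)\,|F(x)\cap N[y]|. \tag{1}$$

### 5.2 Dynamics of Network Evolution

An entrant links to one consenting node $s$, its *contact*, and pays the one-time fee $c_0d_s$. It chooses $s$ to maximize its utility net of this fee, and enters if that amount is positive.

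Nodes are then drawn at random to move. A mover deletes one of its links, or adds a link that does not hurt the other end. It takes the best such move, provided that the move strictly raises its utility. When nobody has a move, the network is *pairwise stable* and the next node arrives. The distribution of movers and the rule for ties are not specified in [1]. We take both to be uniform.

The *Turán conditions* are

$$b_3<\alpha<b_2-\gamma(3b_2-b_3),\qquad (1-\gamma)(b_2-b_3)<c_0\le(1-\gamma)b_2. \tag{T}$$

Under (T), every stable network grown from a single node is a bipartite Turán network [1, Proposition 3].

Call a network *saturated* if it is maximal triangle-free and is not a star. Such a network has diameter 2, is 2-connected, and has no node adjacent to all others. Each of its neighborhoods is a maximal independent set. We write $g+J$ for $g$ together with an entrant $v$ whose neighborhood is $J$.

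**Lemma 1.** *Let $b_3<\alpha<b_2$, and let $g$ be a saturated network with $n$ nodes.*

*(a) The network $g$ is pairwise stable. Every node accepts an entrant, and a contact of degree $d$ gives the entrant*

$$\alpha+(1-\gamma)(n-1-d)b_3+\bigl((1-\gamma)b_2-c_0\bigr)d. \tag{2}$$

*(b) Given the contact $s$, for every maximal independent set $I\ni s$ the evolution ends in $g+I$ with positive probability. This network is saturated.*

*(c) Under (T), the entrant $v$ enters at a node of minimum degree. Let $U$ be the current set of nodes at distance 3 from $v$. The only moves add a link $vw$ with $w\in U$. A node $w\in U$ adds this link whenever it is drawn. If $v$ is drawn, it chooses $w\in U$ maximizing $|N(w)\cap U|$. Hence the outcomes in (b) are the only ones.*

*Proof.* Stability follows from Facts 1 and 2. The rest of (a) follows from the utility formula and $\alpha>0$.

Consider a state $g+J$, where $J\ni s$ is independent. Then $U$ consists of the old nodes that are outside $J$ and have no neighbor in $J$. There are no deletions, by Fact 1.

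Suppose $|J|\ge2$. By (1), an old node accepts a link only if it lies in $U$ and the other end lies in $J\cup\{v\}$. Since $J\cap U=\emptyset$, the possible links are exactly $vw$ for $w\in U$. Each benefits both ends.

Suppose $J=\{s\}$. A link between two old nodes other than $s$ changes their utilities by $\alpha-b_2<0$. Three kinds of links remain.

- A link $vw$ with $w\in U$ benefits $v$, and gives $w$ the gain $\alpha-(1-\gamma)b_3>0$.
- A link $sw$ with $w\in U$ gives $w$ that gain minus $\gamma b_2$. It changes $u_s$ by $\alpha-b_2+2\gamma(b_2-b_3)$, which is negative under (T).
- A link $vx$ with $x\in N(s)$ changes $u_x$ by $\alpha-(1-\gamma)b_2$, which is negative under (T).

So linking to $v$ is always a best response for $w\in U$. Drawing the nodes of $I\setminus\{s\}$ in turn produces $g+I$. This network is triangle-free, has diameter 2 and contains $g$, which proves (b).

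Under (T), expression (2) is positive and decreasing in $d$, and only the links $vw$ are possible. After such a link there are no rents, so $v$ chooses $w$ to minimize $|U\setminus N[w]|$. This proves (c). ∎

## 6 Analysis of Sustained Topologies

### 6.1 Which Topologies Reproduce Themselves

The next definition isolates the inductive step of [1].

**Definition 3.** Conditions *sustain* a pattern $H$ if, for some $M$, every blow-up of $H$ with all classes of size at least $M$ has three properties. It is pairwise stable, the next node enters it, and every stable network that can result is again a blow-up of $H$.

Topologies that depend on single centers, such as $k$-stars, lie outside this definition.

**Theorem 1.** *If conditions with $c\notin\{b_1-b_2,\ b_1-b_3\}$ sustain a pattern $H$, then $H$ is a single looped vertex or an Andrásfai graph. Conversely, (T) sustains every $\Gamma_k$.*

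The looped vertex is sustained by the conditions for the complete network in [1, Corollary 1].

*Proof.* We may assume $M\ge4$. A blow-up $g$ with classes of size at least $M$ stays 2-connected when a link $xy$ is deleted. The only distance from $x$ that changes is $l(x,y)$, because other members of the class of $y$ can replace it on a path. This distance becomes 2 if $xy$ lies in a triangle, and 3 otherwise. Stability therefore gives $\alpha\ge b_3$, and so $\alpha>b_3$.

If $\alpha>b_2$, every missing link would benefit both ends. So $g$ is complete and $H$ is a looped vertex.

Otherwise $b_3<\alpha<b_2$. Then $g$ has no triangle and, by Fact 1, no pair at distance 3 or more. So $g$ is saturated and $H$ has no loops. The neighborhoods in $H$ are distinct maximal independent sets, so none contains another.

Let $I$ be a maximal independent set of $H$, and let $i\in I$. We choose class sizes for which the contact can lie in class $i$.

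- If (2) decreases in $d$, give the classes in $N(i)$ size $M$ and all others size $M|H|$. Then class $i$ alone has minimum degree.
- If (2) increases in $d$, exchange these two sizes. Then class $i$ alone has maximum degree.
- If (2) is constant, any node can be the contact.

By Lemma 1(b), the entrant can end up adjacent to exactly the classes in $I$. A blow-up of $H$ has only $|H|$ distinct neighborhoods, so $I$ must be a neighborhood in $H$. Pach's theorem now gives $H\cong\Gamma_k$ for some $k$.

For the converse, represent an independent set of $\Gamma_k$ containing $i$ by integers in $[i-k+1,\,i+k-1]$. Two of these integers are nonadjacent exactly when they differ by at most $k-1$. So the maximal independent sets are the intervals of $k$ consecutive vertices, and these are exactly the neighborhoods. By Lemma 1, every entrant joins an existing class. ∎

Being sustained is thus much more restrictive than being stable. For instance, all blow-ups of the Petersen graph are pairwise stable under (T), but this pattern is not sustained. The next result shows how far such a network can depart from its pattern.

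**Theorem 2.** *Assume (T), and start from a saturated network $g$. If $g$ is a blow-up of $\Gamma_k$, then so is every later stable network. If $g$ is not a blow-up of an Andrásfai graph, then each finite triangle-free graph appears, with positive probability, as an induced subgraph of a later stable network.*

The proof is in Appendix A.

### 6.2 Sizes of the Classes

Call a run on blow-ups of $\Gamma_k$ *balanced* if every class has size $n/(3k-1)+O(\log n)$ as the number of nodes $n$ grows. In a balanced run, the fraction of linked pairs tends to $k/(3k-1)$. This gives the densities $\frac12,\frac25,\frac38,\frac4{11},\dots$

**Theorem 3.** *Assume (T), let $k\ge2$, and start from a blow-up of $\Gamma_k$.*

*(a) The run is balanced with positive probability.*

*(b) If the initial network has $\nu$ nodes in equal classes, this probability is at least $1-Ce^{-\nu/C}$, where $C$ depends only on $k$.*

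*(c) If $k=2$, the run is balanced almost surely, whatever the initial class sizes.*

The proof is in Appendix B.

### 6.3 Intuition Behind the Results

The entry fee sends each entrant to a node of minimum degree. In a complete bipartite network this determines the entrant's side, and balance follows at once.

In a blow-up of $\Gamma_k$, the entrant can still join any of $k$ classes, including one that is already too large. Near balance, its choice follows a discrete arcsine law. We show that this law corrects every Fourier mode of the imbalance, for every $k$. The reason is that a Legendre polynomial and a sine function agree in sign at all the relevant frequencies.

The fee also magnifies defects. Subdividing one link of a complete bipartite network gives a blow-up of the pentagon with three singleton classes. The subdividing node is the cheapest contact, so the following entrants enlarge the defect.

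### 6.4 Connection to Efficiency

Under (T), the star maximizes total utility [1, Lemma 2]. As in [1], we ignore the one-time fees.

**Proposition 1.** *In a balanced run on $\Gamma_k$ under (T), total utility divided by that of the star tends to $1-\frac{k}{3k-1}\bigl(1-\frac{\alpha}{b_2}\bigr)$.*

*Proof.* A linked pair contributes $2\alpha$ and every other pair contributes $2b_2$. The same is true of the star, where rents are only transfers. The fraction of linked pairs tends to $k/(3k-1)$ in the first case and to 0 in the second. ∎

This ratio increases with $k$. So each balanced topology with $k\ge2$ is asymptotically more efficient than the Turán network for which the conditions were designed.

## 7 Deviation from the Turán Conditions

### 7.1 Computation of Graph Edit Distance

The edit distance between two graphs of equal order is the least number of link additions and deletions that makes them isomorphic.

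**Proposition 2.** *A blow-up of the pentagon with classes of size $n/5+O(\log n)$ has edit distance $\frac{13}{100}n^2+O(n\log n)$ from the bipartite Turán network.*

*Proof.* Let the classes be $V_0,\dots,V_4$ in cyclic order. There are $e=n^2/5+O(n\log n)$ links. The edit distance is $\lfloor n^2/4\rfloor-e+2f$, where $f$ is the least number of links lying within the parts of a bisection.

Choose one node uniformly from each class. The resulting pentagon always has a link within a part, so $f\ge\min_i|V_i||V_{i+1}|$. For a matching upper bound, put $V_1\cup V_3$ in one part and $V_2\cup V_4$ in the other, and divide $V_0$ to equalize the parts. Hence $f=n^2/25+O(n\log n)$. Finally, $\frac14-\frac15+\frac2{25}=\frac{13}{100}$. ∎

### 7.2 Results for Deviation with Respect to $c$

**Theorem 4.** *Grow a network from a single node under (T), with $\gamma>0$. Fix $\nu\ge6$ and $0<\epsilon<\gamma b_3$. Raise the link cost to $b_1-b_3+\epsilon$ for the entry of node $\nu$ and the ensuing evolution, and restore it from the entry of node $\nu+1$ onward.*

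*With positive probability, the stable network on $\nu+1$ nodes is a blow-up of the pentagon. On this event, the run is almost surely balanced, and its edit distance from the bipartite Turán network is $\frac{13}{100}n^2+O(n\log n)$.*

The proof is in Appendix C.

The simulations in [1] use $b_i=0.8^i$, values of $\gamma$ from about 10% of its range upward, and deviations of 2% of the range of $c$. These satisfy $\epsilon<\gamma b_3$. At $n=20$ our leading term is 52, close to the reported average of about 50. We do not claim that all the simulated runs were pentagonal.

## 8 Conclusion

Conditions designed for the bipartite Turán network sustain every Andrásfai pattern. Away from two critical link costs, no conditions sustain any further pattern except that of the complete network. A single deviation can move the network from $\Gamma_1$ to $\Gamma_2$, after which the restored conditions balance the new topology.

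Three questions remain open. We have not proved almost sure balance for $k\ge3$. We have not determined the probability in Theorem 4. We have also not analyzed runs in which a deviation leaves triangles that persist after the conditions are restored.

# APPENDIX

## A Proof of Theorem 2

The first assertion was shown in the converse part of Theorem 1. For the second, we construct a finite sequence of entries that has positive probability. By Lemma 1(c), links among old nodes never change. We repeatedly use the fact that nodes with a common neighbor are nonadjacent.

**Any nonempty independent set $J$ can be given a new common neighbor.** Whenever the contact has a neighbor $y\in J$, let the entrant take the neighborhood $N(y)$, as Lemma 1(b) allows. This leaves the neighborhoods of the nodes of $J$ unchanged.

Each such contact lies in the fixed finite set $\bigcup_{y\in J}N(y)$. It has minimum degree, hence degree at most the constant $\min_{y\in J}d_y$, and the entry raises its degree. So after finitely many entries the contact $s$ has no neighbor in $J$. Now let the entrant take a maximal independent set containing $J\cup\{s\}$. We call this *requesting* a node for $J$.

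**An induced matching with three edges can be formed.** By Pach's theorem, $g$ has an independent set with no common neighbor. Take a minimal one, $J$. Since $g$ has diameter 2, $J$ contains three distinct nodes $y_1,y_2,y_3$. Let $z_i$ be a common neighbor of $J\setminus\{y_i\}$. Then $y_i$ and $z_j$ are adjacent exactly when $i\ne j$, and the $z_i$ are independent.

Request $p$ for $\{y_1,y_2,y_3\}$, and then $q$ for $\{z_1,z_2,z_3,p\}$. Any common neighbor of $y_i$ and $z_i$ is nonadjacent to $p$, to $q$, and to $y_j,z_j$ for $j\ne i$.

Request $w_i$ for $\{y_i,z_i\}$, for $i=1,2,3$. These three nodes do not form a triangle, so we may assume that $w_1$ and $w_2$ are nonadjacent. Make the following requests in order. Each set is independent by the preceding remarks.

| Node | Requested for |
|---|---|
| $w_2'$ | $\{y_2,z_2,w_1\}$ |
| $w_1'$ | $\{y_1,z_1,w_2,w_2'\}$ |
| $w_3'$ | $\{y_3,z_3,w_1'\}$ |
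| $o$ | $\{p,w_1,w_2\}$ |
| $r_1$ | $\{q,y_3,w_1,w_2\}$ |
| $r_2$ | $\{q,y_3,o,w_2'\}$ |

The edges $r_1w_2$, $r_2w_2'$ and $z_3w_3'$ form an induced matching:

- The nodes $r_1,r_2,z_3$ share the neighbor $q$, and $w_2,w_2',w_3'$ share $w_1'$.
- The nodes $r_1,w_2'$ share $w_1$, and $r_2,w_2$ share $o$.
- The nodes $r_1,r_2,w_3'$ share $y_3$, and $z_3,w_2,w_2'$ share $y_2$.

**Arbitrarily large induced matchings can be formed.** Take an induced matching with $t\ge3$ edges. A *transversal* contains one end of each edge, and so is independent. For each complementary pair $T,T'$ of transversals, request $v_T$ for $T$, and then $v_{T'}$ for $T'\cup\{v_T\}$. Transversals that are not complementary intersect. Hence the edges $v_Tv_{T'}$ form an induced matching with $2^{t-1}>t$ edges.

**Any finite triangle-free graph $G$ can be formed.** Let $G$ have vertices $1,\dots,r$. Form an induced matching whose edges are indexed by the vertices and the non-edges of $G$, and fix a transversal $Y$. Let $Y_i\subseteq Y$ consist of the nodes indexed by $i$ or by a non-edge containing $i$. Each $Y_i$ is nonempty, and $Y_i\cap Y_j=\emptyset$ exactly when $ij\in G$.

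Using a suitable transversal, request $a_i$ with $N(a_i)\cap Y=Y\setminus Y_i$. Then, for $i=1,\dots,r$, request $v_i$ for

$$Y_i\cup\{a_i\}\cup\{v_j: j<i,\ ij\in G\}.$$

Assume inductively that $N(v_j)\cap Y=Y_j$ for $j<i$. Each $v_j$ in the displayed set has no neighbor in $Y_i$, and shares a neighbor with $a_i$. Any two such $v_j$ share a neighbor in $Y$, because $G$ is triangle-free. So the set is independent. Adjacency to $a_i$ then forces $N(v_i)\cap Y=Y_i$.

If $ij\in G$, then $v_i$ and $v_j$ are linked by construction. Otherwise they share a neighbor in $Y$ and are not linked. So $v_1,\dots,v_r$ induce $G$. ∎

## B Proof of Theorem 3

Put $m=3k-1$. Let $x$ be the vector of class sizes when there are $n$ nodes, and let $\xi=x-\frac nm\mathbf 1$. Let $A$ be the adjacency matrix of $\Gamma_k$. The class $i$ of the contact minimizes $(Ax)_i$, and therefore minimizes $(A\xi)_i$.

**Lemma 2.** *Let the contact lie in class $i$, and let $0\le r\le k-1$. As $n\to\infty$ and $\xi/n\to0$, the probability that the entrant joins class $i+k+r$ tends to*

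$$p_r=4^{-(k-1)}\binom{2r}{r}\binom{2(k-1-r)}{k-1-r}.$$

*Proof.* During the evolution, the classes meeting $N(v)$ span an interval $[i-a,\,i+r]$. Put $\sigma=k-1-a-r$. The set $U$ consists of the $\sigma$ classes on each side of this interval, together with the nodes inside it that are not yet linked to $v$. Moves by the inside nodes do not change the interval.

Among $v$ and the nodes of the $2\sigma$ outer classes, the first to be drawn is uniform. So in the limit, the interval is extended on a uniformly chosen side, by a uniform amount in $\{1,\dots,\sigma\}$. After at most $k-1$ extensions we have $\sigma=0$, and the interval is the neighborhood of $i+k+r$.

Let $f_\sigma(y,z)$ be the limiting probability generating function of the remaining left and right extensions. Then

$$f_0=1,\qquad 2\sigma f_\sigma=\sum_{j=1}^{\sigma}(y^j+z^j)f_{\sigma-j}.$$

So $\Phi(t)=\sum_\sigma f_\sigma t^\sigma$ satisfies $2\Phi'/\Phi=\frac{y}{1-yt}+\frac{z}{1-zt}$. This gives

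$$\Phi(t)=\bigl((1-yt)(1-zt)\bigr)^{-1/2}. \tag{3}$$

The coefficient of $t^{k-1}y^{k-1-r}z^r$ is $p_r$. ∎

Let $P$ be the circulant matrix with $P_{i,\,i+k+r}=p_r$ and all other entries zero. Both $A$ and $P$ are symmetric circulants, so they commute.

**Lemma 3.** *The matrices $A$ and $P$ are invertible, and $Q=AP^{-1}$ is positive definite.*

*Proof.* Their eigenvalues on $\mathbf 1$ are $k$ and 1. By symmetry, it suffices to consider the remaining eigenvectors $(e^{2\mathrm ij\phi})_j$ with $\phi=\pi h/m$ and $1\le h\le m/2$. Since $e^{2\mathrm i(k+r)\phi}=(-1)^he^{\mathrm i(2r-k+1)\phi}$, the eigenvalues of $A$ and $P$ are

$$(-1)^h\frac{\sin k\phi}{\sin\phi}\qquad\text{and}\qquad(-1)^hf_{k-1}(e^{-\mathrm i\phi},e^{\mathrm i\phi})=(-1)^hL_{k-1}(\cos\phi).$$

Here $L_{k-1}$ is the Legendre polynomial, identified from its generating function (3). Stieltjes' integral representation [12, Section 4.8] can be written, with the principal square root, as

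$$L_{k-1}(\cos\phi)=\frac2\pi\,\operatorname{Im}\int_0^1\frac{e^{\mathrm ik\phi}\,t^{k-1}\,dt}{\sqrt{(1-t)(1-te^{2\mathrm i\phi})}}\qquad(0<\phi<\pi).$$

For $0<\phi\le\pi/2$, the argument of $1-te^{2\mathrm i\phi}$ lies in $[\phi-\pi/2,\,0]$. So the argument of the integrand lies in $[k\phi,\ k\phi+\pi/4-\phi/2]$.

Since $k\phi=\pi h/3+\phi/3$, this interval lies strictly between $\pi h/3$ and $\pi(h+1)/3$, where the sine does not vanish. Hence $L_{k-1}(\cos\phi)$ and $\sin k\phi$ are nonzero and have the same sign. ∎

**Drift near balance.** Write $\|\xi\|=(\xi^{\mathsf T}Q\xi)^{1/2}$, and let $W_n$ be its value when there are $n$ nodes. All constants below depend only on $k$.

For $\xi\ne0$, the vector $A\xi$ is nonzero and has sum zero. By compactness there is $\eta>0$ such that the class $i$ of the contact satisfies

$$(A\xi)_i=\min_j(A\xi)_j\le-3\eta\|\xi\|. \tag{4}$$

If the entrant joins class $j$, then $\xi$ changes by $e_j-\mathbf 1/m$, whose norm $D$ does not depend on $j$. Since $Q\xi$ has sum zero, concavity of the square root gives

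$$W_{n+1}-W_n\le\frac{2(Q\xi)_j+D^2}{2W_n}.$$

If $j$ is drawn from row $i$ of $P$, the mean of $(Q\xi)_j$ is $(PQ\xi)_i=(A\xi)_i$. By Lemma 2, there are $\delta>0$ and $n_0$ such that the true mean differs from this by at most $\eta W_n$ whenever $n\ge n_0$ and $W_n\le\delta n$. If also $W_n\ge D^2/(2\eta)$, the expected increment of $W_n$ is therefore at most $-\eta$.

The increments are bounded by $D$ in absolute value. Expanding the exponential, we obtain $\theta>0$, $\rho<1$ and $C_1$ such that

$$\mathbb E\bigl[e^{\theta W_{n+1}}\mid\mathcal F_n\bigr]\le\rho\, e^{\theta W_n}+C_1\qquad\text{when }n\ge n_0\text{ and }W_n\le\delta n,$$

where $\mathcal F_n$ is the history up to size $n$.

For $\nu\ge n_0$, let $\tau_\nu$ be the first $n\ge\nu$ with $W_n>\delta n$. Iterating the last inequality gives

$$\mathbb E\bigl[e^{\theta W_n}\mathbf 1_{\tau_\nu\ge n}\mid\mathcal F_\nu\bigr]\le e^{\theta W_\nu}+C_2\qquad(n\ge\nu).$$

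Markov's inequality, summed over $n$, now yields

$$\Pr(\tau_\nu<\infty\mid\mathcal F_\nu)\le C_3\,e^{\theta(W_\nu-\delta\nu)}. \tag{5}$$

It also shows that the events $\{\tau_\nu\ge n,\ W_n>(2/\theta)\log n\}$ have summable probabilities. By the Borel–Cantelli lemma, the run is almost surely balanced on $\{\tau_\nu=\infty\}$.

**Parts (a) and (b).** Part (b) is (5) with $W_\nu=0$, after enlarging $C$ to cover $\nu<n_0$.

For (a), let each entrant join a smallest class $j$ adjacent to the class $i$ of its contact. Any finite sequence of such entries has positive probability, by Lemma 1(b). We have $\xi_j\le(A\xi)_i/k$. So by (4), the squared Euclidean norm $|\xi|^2$ changes by at most

$$2\xi_j+1\le1-\eta'|\xi|$$

for a constant $\eta'>0$. Along such a sequence, $|\xi|$ eventually stays below a constant. Thus $W_\nu\le C_4$ has positive probability for every large $\nu$, and (5) proves (a).

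**Part (c).** It suffices to show that $x/n\to\mathbf 1/5$ almost surely, since then $\tau_\nu=\infty$ for some $\nu$.

Relabel the classes $V_0,\dots,V_4$ so that consecutive classes are adjacent, and suppose the contact lies in $V_0$. Its degree is $d=x_1+x_4$. Comparing this with the degrees of $V_3$, $V_2$ and $V_4$ gives, respectively,

$$x_2\ge x_1,\qquad x_3\ge x_4,\qquad n\ge2d+x_2.$$

By reflection, we may assume $x_1\ge x_4$. The five class degrees sum to $2n$, so $d\le2n/5$. Since $A$ is invertible, equality holds only when all classes are equal.

The entrant joins $V_1$ if it links to $V_2$, and joins $V_4$ if it links to $V_3$. The first node drawn from $V_2\cup V_3\cup\{v\}$ decides which. By Lemma 1(c), $v$ itself links to the smaller of $V_2$ and $V_3$, and chooses fairly if they are equal. So the probability of joining $V_1$ lies between $1/2$ and $x_2/(x_2+x_3)$.

If $j$ is the class joined, it follows that $\mathbb E[n/x_j]\ge\min(S_1,S_2)$, where

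$$S_1=\frac n2\Bigl(\frac1{x_1}+\frac1{x_4}\Bigr),\qquad S_2=n\,\frac{x_2/x_1+x_3/x_4}{x_2+x_3}.$$

First, $S_1\ge2n/d\ge5$. Next, lowering $x_3$ to $x_4$ in the weighted average that defines $S_2$ can only lower that average. Therefore

$$S_2\ge\frac{(2x_1+2x_4+x_2)(x_1+x_2)}{x_1(x_2+x_4)}=5+\frac{(x_2-x_1)^2+2x_4(x_2-x_1)+x_1(x_1-x_4)}{x_1(x_2+x_4)}\ge5.$$

If $S_1=5$ or $S_2=5$, then $d=2n/5$, so all classes are equal.

Put $H(t)=\sum_{1\le r<t}1/r$, so that $\log t\le H(t)\le1+\log t$. Define

$$Z_n=5H(n)-\sum_iH(x_i).$$

Then $Z_n\ge\sum_i\log(n/x_i)-5\ge5\log5-5>0$. Also $Z_{n+1}-Z_n=5/n-1/x_j$, so $Z_n$ is a nonnegative supermartingale. Almost surely it is bounded, and the sum of its conditional expected decreases is finite. Boundedness keeps $x/n$ in a (random) compact subset $K$ of the open simplex.

Suppose that $|x/n-\mathbf 1/5|>2\zeta$ infinitely often, for some $\zeta>0$. Each entry moves $x/n$ by at most $2/n$. So after any such time $n$, the distance remains at least $\zeta$ until time $(1+\zeta/2)n$.

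The constraints that make a given class one of minimum degree are closed. By compactness of $K$, the quantity $\min(S_1,S_2)-5$ is therefore bounded away from zero during these periods. Each period then contributes at least a fixed positive amount to the sum of expected decreases. Infinitely many of the periods are disjoint, which is a contradiction. ∎

## C Proof of Theorem 4

We exhibit a finite sequence of best responses that ends in a blow-up of the pentagon. The remaining assertions then follow from Theorem 3(c) and Proposition 2.

**Entry of the deviation node.** The net value of a link is now $\alpha'=b_3-\epsilon$. It satisfies $(1-\gamma)b_3<\alpha'<(1-\gamma)b_2$. By (2), the entrant $a$ still contacts a node of minimum degree. Let $X$ be the side of the contact, and let $Y$ be the other side together with $a$. Both have at least three nodes.

Let $a$ move first. The nodes of $Y$ refuse it, while a second link to $X$ benefits both ends. So $a$ forms such a link.

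Let $h_1,h_2\in X$ be the neighbors of $a$, and choose distinct $h_1',h_2'\in Y\setminus\{a\}$. Call these four nodes *hubs*. Let $X'$ and $Y'$ be the remaining nodes of the two sides. Let $R$ be the blow-up of the hexagon whose consecutive classes are

$$\{h_1\},\quad Y',\quad\{h_2\},\quad\{h_2'\},\quad X',\quad\{h_1'\}.$$

The current network contains $R$. Every network between $R$ and the complete bipartite network on $(X,Y)$ is 2-connected. In each, nodes on the same side are at distance 2, and the diameter is at most 3.

**Evolution under the deviated cost.** Let the nodes of $X'$, one after another, delete all their links to $Y'$. Then let $h_1$ delete $h_1h_2'$ and let $h_2$ delete $h_2h_1'$. Each deletion gains exactly $\epsilon$, which by Fact 1 is the most that a deletion can gain.

No addition is possible at any of these stages, including the last. By (1), adding $xy$ requires $|F(x)\cap N[y]|\ge2$, and likewise with $x$ and $y$ exchanged. This fails in every case:

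- For nodes on opposite sides, the count is 1.
- A hub has at most one node at distance 3.
- Two non-hubs on the same side have nested neighborhoods, so one of their counts is 0.

Thus the deletions are best responses, and they lead to $R$. Deleting any link of $R$ leaves an essential node between its ends, and so gains at most $(1-\gamma)b_3-\alpha'<0$. Hence $R$ is pairwise stable.

**Evolution under the restored cost.** The next node $v$ enters, since $c_0\le(1-\gamma)b_2$. What follows is symmetric in the two sides, so assume that its contact $s$ lies in $X$. Choose $t\in Y$ not adjacent to $s$. Either both $s$ and $t$ are hubs, or neither is.

Every link added below joins nodes at distance at least 3. By Fact 1 it benefits both ends, and no deletion is ever profitable. It remains to check that each link is a best response.

*Step 1.* Each hub of $Y$ that is adjacent to $s$ links to the hub of $X$ that it misses. That hub is the only node at distance greater than 2 from the mover, so the gain is $\alpha-b_3$. A link to another old node gains at most $\alpha-b_2+(b_2-b_3)$, which is the same amount. A link to $v$ changes the mover's utility by $\alpha-(1-\gamma)b_2<0$. After this step, these hubs refuse all further links.

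*Step 2.* The node $t$, which is at distance 4 from $v$, links to $v$. It gains

$$\alpha-b_3+b_2-(1-\gamma)b_4.$$

We claim that any available link from $t$ to an old node gains at most $\alpha-b_3$ from the old nodes. This is clear for a link to $X$. If $t$ is a hub, it holds because $s$ is the only old node at distance 3 from $t$. If $t\in Y'$, the hubs of $Y$ refuse, and the other nodes of $Y$ have the same neighbors as $t$.

Such a link also gains at most $(1-\gamma)(b_2-b_4)$ from $v$. In total it gains at least $\gamma b_2$ less than the link $tv$.

*Step 3.* The network is now 2-connected with diameter at most 3, and $F(h)=\emptyset$ for every hub $h$. Let $s$, then $t$, then each node of $X'\setminus\{s\}$ in turn, link one by one to all nodes at distance 3 from it.

For each mover $x$, the set $F(x)$ consists of non-hubs on the opposite side. Every neighbor $y$ of these nodes is a hub or an earlier mover of this step. So $F(y)=\emptyset$, and $y$ refuses all links. By (1), no available link gains more than $\alpha-b_3$, which is what $x$ obtains.

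The result is the complete bipartite network on $(X,Y)$ with the link $st$ replaced by the path $s,v,t$. This is the blow-up of the pentagon with consecutive classes

$$\{v\},\quad\{s\},\quad Y\setminus\{t\},\quad X\setminus\{s\},\quad\{t\}.$$

It is pairwise stable by Lemma 1(a). ∎
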